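# The Price of Confidence Intervals in Learning Nearest Neighbor Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The triangle inequality can save many queries when the nearest neighbor graph of $n$ points is learned from noisy distances. Existing algorithms use it by first forming a confidence interval for each distance and then combining the intervals. We ask how much information that first step throws away. In the high-confidence limit, we show that the best interval method is within a factor $O(\sqrt n\log^{3/2}n)$ of the best algorithm on every metric. The exponent is sharp: there are metrics on which every interval method loses a factor $n^{1/2-o(1)}$, at every confidence level. More generally, for $1\le q\le n$, methods that pool evidence from $q$ distances at a time lose a worst-case factor of $\sqrt{n/q}$, up to $n^{o(1)}$.

## 1 Introduction

Network delays and human similarity judgments are noisy measurements of distance, and each measurement has a cost. A learner who wants the closest item to every item should therefore infer as many comparisons as possible without measuring them. When nothing is known about the geometry, the only means of inference is the triangle inequality.

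Mason, Tripathy and Nowak [11] introduced this problem. Their algorithm `ANNTri` keeps a confidence interval for each distance and tightens the intervals by a Floyd–Warshall recursion. Citing [13], they note that this recursion produces the tightest bounds that follow from the intervals. The intervals, however, are only a summary of the samples. A thousand distances, each measured too roughly to be useful alone, might together settle a comparison. This paper measures that effect.

> **Problem Statement:** A stochastic oracle estimates the distances of an unknown metric on $n$ points. One learner may use its samples in any way. Another may use them only through one confidence interval per distance, but samples optimally and draws every conclusion that the intervals imply. Both must output the nearest neighbor graph with probability $1-\delta$. How many times more queries can the second learner need?

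### 1.1 Related work

The follow-up [12] to [11] builds a cover tree from noisy distances when the expansion constant is bounded. Its decisions also rest on one interval per distance. Neither paper compares its cost with the optimum for the given metric. Work on denoising distances, such as [8], combines observations from many pairs, under assumptions on how the points were sampled.

For general bandit problems, the optimal high-confidence cost is the value of a design program [4, 6, 10]. Per-arm intervals are propagated through a known structure in [9]. The closest precedent for our question is due to Chen et al. [4], who observe that per-arm intervals lose a factor of order $K$ when two sums over $K$ arms are compared. Our problem has $K=\binom n2$ arms, and the loss turns out to be $K^{1/4\pm o(1)}$. Each comparison here involves only two arms, so any polynomial loss must come from the metric constraints.

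Our proofs borrow from network design. The split into thick and thin cases follows work on directed spanners [5], and the union bound over a small family of obstructions follows Berman et al. [2]. Our hard instance combines Hesse's alternating grid paths [7], Behrend's sphere [1], squared edge weights as in [3], and random matchings as in the $n^{1/3-\epsilon}$ integrality gap of Dinitz and Krauthgamer [5]. Two features call for new arguments. Errors accumulate along paths, so precisions must be chosen as well as edges. Also, every pair can be queried, so a lower bound must withstand every possible shortcut.

### 1.2 Main contributions

We define a complexity $H_q(d)$ for learning the graph of a metric $d$ with tests that pool $q$ distances. The case $q=1$ describes intervals and $q=\infty$ describes all algorithms. Our main result, Theorems 4.2 and 4.4, is that for $1\le q\le n$,

$$\sqrt{n/q}\;e^{-O(\sqrt{\log n\log\log n})}\ \le\ \sup_d\frac{H_q(d)}{H_\infty(d)}\ \le\ O\big(\sqrt{n/q}\,\log^{3/2}n\big).$$

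Thus pooling $n$ of the $\binom n2$ distances at a time is always nearly optimal, and pooling $n^{0.99}$ is not. Corollary 4.5 shows that no change to the sampling rule, the order of rounds or the propagation step of `ANNTri` removes the loss. Section 2 defines $H_q$, Section 3 describes the algorithms being compared, and Section 4 states the results.

## 2 Problem setup and summary of our approach

Let $d$ be a metric on $n\ge3$ points in which each point $j$ has a unique nearest neighbor $j^*$. A query to a pair $e$ returns $d_e$ plus independent, zero-mean, 1-subGaussian noise. An algorithm is *$\delta$-correct* if it finds the nearest neighbor graph of every such metric with probability at least $1-\delta$. We take $\delta\le1/2$, and logarithms are natural.

A *comparison* is an ordered pair $(j,k)$ with $k\notin\{j,j^*\}$. Its gap is $\Delta_{jk}=d_{jk}-d_{jj^*}$. An *alternative* to the graph $j\mapsto j^*$ is a pseudometric $d'$ with $d'_{jk}\le d'_{jj^*}$ for some comparison. We write $\mathrm{Alt}(d)$ for the set of alternatives to the graph of $d$.

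A *design* $T$ gives each pair a weight $T_e\ge0$, and its cost is $|T|=\sum_eT_e$. For a vector $x$ indexed by pairs, put

$$\|x\|_{T,q}=\max_{|I|\le q}\Big(\sum_{e\in I}T_ex_e^2\Big)^{1/2},\qquad \|x\|_T=\|x\|_{T,\infty}.$$

We call $T$ *$q$-feasible* if $\|d'-d\|_{T,q}\ge1$ for all $d'\in\mathrm{Alt}(d)$, and define

$$H_q(d)=\inf\{|T|: T\text{ is $q$-feasible}\}.$$

The definition alone gives $H_\infty\le H_q\le H_1\le\binom n2H_\infty$. Two ideas determine the true ratio.

- If many points can serve as a pivot for a comparison, a few random pivots settle it. If few points can, then its alternatives are captured by two functions on those points. These are few enough to be excluded together by randomly rounding an optimal design.
- Many comparisons can each be settled by many parallel paths through a shared network. Pooling spreads samples thinly over all the paths. Intervals force a choice of one path per comparison, and we build a network in which any such choice leaves almost nothing to share.

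## 3 Algorithm

### 3.1 Confidence bounds on the distances

After $t$ queries to $e$, the interval of [11] is centered at the empirical mean and has half-width

$$C(t)=\sqrt{2\log(4n^2t^2/\delta)/t}.$$

An *interval method* samples by any rule. It may output a graph only when no alternative to that graph lies in all the open intervals formed so far. The algorithms `ANNTri` and `ANNEasy` of [11] are interval methods, since their triangle bounds hold for every pseudometric in those intervals.

More generally, a *$q$-wise method* may discard a pseudometric $d'$ only if at some time

$$\|\hat d-d'\|_{T,q}^2\ge\log(1/\delta),$$

where each $\hat d_e$ averages $T_e$ consecutive answers for $e$. It may output a graph only when all alternatives to it have been discarded. Larger thresholds are allowed, so interval methods are 1-wise.

### 3.2 Pooling the triangle bounds

Every chain $j=a_0,a_1,\dots,a_\ell=k$ gives a bound

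$$d_{jk}\ \ge\ d_{a_{\ell-1}k}-\sum_{i=1}^{\ell-1}d_{a_{i-1}a_i}.\tag{1}$$

An average of such bounds is again a bound. With $w$ edge-disjoint chains, about $\ell/(w\Delta^2)$ samples per pair estimate the average to within $\Delta$. When $w\gg\ell$, each individual interval is then far wider than $\Delta$.

The following procedure makes use of all such evidence. It is the explore-then-verify scheme of [4], run with the seminorm $\|\cdot\|_{T,q}$. We identify $q=\infty$ with $q=\binom n2$, and we count only queries, not computation.

**Algorithm 1: `ANNPool`$(q,\delta)$.** For $s=1,2,\dots$:

1. Query every pair $\lceil2^{s+1}\log(10n^2)\rceil$ times. Let $\tilde d$ be the means and $\Gamma$ their nearest neighbor graph.
2. Find $T$ with $|T|\le2^s$ and $\|\tilde d-d'\|_{T,q}\ge3$ for every alternative $d'$ to $\Gamma$. If there is none, go to the next $s$.
3. Put $\theta_s=4\log(2s^2n^{3q}/\delta)$. Draw $\lceil\theta_sT_e\rceil$ fresh samples of each pair $e$, with means $\hat d$.
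4. Return $\Gamma$ if $\|\hat d-d'\|_{T,q}\ge1$ for every alternative $d'$ to $\Gamma$.

## 4 Analysis

The proofs are in Appendix A. The first theorem uses standard arguments and shows that $H_q$ is the right quantity to study.

**Theorem 4.1.** Let $H=H_q(d)$.

(a) `ANNPool` is a $\delta$-correct $q$-wise method. Its expected number of queries is
$$O\big((H+1)(\log(1/\delta)+n^2\log n+\log\log(H+3))\big).$$

(b) Every $q$-wise method makes at least $\frac14H\log(1/\delta)$ queries, with probability tending to one as $\delta\to0$.

(c) With standard Gaussian noise, every $\delta$-correct algorithm makes at least $2H_\infty(d)\log(1/(2.4\delta))$ queries in expectation.

So as $\delta\to0$, the factor lost by the best $q$-wise method is $H_q/H_\infty$, up to absolute constants.

### 4.1 Complexity of $q$-wise methods

**Theorem 4.2.** There is an absolute constant $C_1$ such that for every $n$-point metric $d$ and $1\le q\le n$,
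$$H_q(d)\le C_1\sqrt{n/q}\,\log^{3/2}n\cdot H_\infty(d).$$

This factor does not depend on the gaps or on the range of the distances. In low dimension it can be much smaller. Recall that $d$ has doubling constant $\lambda$ if every ball is covered by $\lambda$ balls of half its radius.

**Proposition 4.3.** If $d$ has doubling constant $\lambda$, and $\Phi$ is the ratio of its largest to its smallest distance, then $H_1(d)\le\lambda^{O(1)}\log(2\Phi)\,H_\infty(d)$.

### 4.2 Gains via pooling

**Theorem 4.4.** There is an absolute constant $C_2$ such that for all $1\le q\le n$, some $n$-point metric $d$ satisfies
$$H_q(d)\ge\sqrt{n/q}\;e^{-C_2\sqrt{\log n\log\log n}}\,H_\infty(d).$$

For interval methods, the separation does not require small $\delta$.

**Corollary 4.5.** For large $n$ and $0<\Delta\le1/n$, there is an $n$-point metric $d$ with smallest gap $\Delta$ such that the following hold for every $\delta\le1/2$.

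(a) Every interval method makes at least $n^{1-o(1)}\Delta^{-2}\log(n/\delta)$ queries on $d$ with probability at least $1/2$, even if its sampling rule knows $d$.

(b) Some $\delta$-correct algorithm makes at most $n^{1/2+o(1)}\Delta^{-2}\log(n/\delta)$ queries on every relabeling of $d$, with probability at least $1-\delta$.

The algorithm in (b) is designed to be fast on this instance, but it is correct on all metrics.

## 5 Conclusion

Reducing noisy distances to confidence intervals before applying the triangle inequality costs a worst-case factor of $n^{1/2\pm o(1)}$. Pooling $q\le n$ distances recovers a factor of about $\sqrt q$. Our hard metrics are specially constructed, and in low dimension with moderate spread there is little to recover. We do not know whether the factor $e^{O(\sqrt{\log n\log\log n})}$ between our bounds can be made polylogarithmic.

## References

[1] F. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 1946.

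[2] P. Berman, A. Bhattacharyya, K. Makarychev, S. Raskhodnikova, G. Yaroslavtsev. Approximation algorithms for spanner problems and directed Steiner forest. *Information and Computation*, 2013.

[3] G. Bodwin, G. Hoppenworth. Folklore sampling is optimal for exact hopsets: confirming the $\sqrt n$ barrier. *FOCS*, 2023.

[4] L. Chen, A. Gupta, J. Li, M. Qiao, R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. *COLT*, 2017.

[5] M. Dinitz, R. Krauthgamer. Directed spanners via flow-based linear programs. *STOC*, 2011.

[6] A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

[7] W. Hesse. Directed graphs requiring large numbers of shortcuts. *SODA*, 2003.

[8] H. Huang, P. Jiradilok, E. Mossel. Denoising distances in metric measure spaces. arXiv:2606.18301, 2026.

[9] R. Huang, M. Ajallooeian, C. Szepesvári, M. Müller. Structured best arm identification with fixed confidence. *ALT*, 2017.

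[10] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

[11] B. Mason, A. Tripathy, R. Nowak. Learning nearest neighbor graphs from noisy distance samples. *NeurIPS*, 2019.

[12] B. Mason, A. Tripathy, R. Nowak. Nearest neighbor search under uncertainty. *UAI*, 2021.

[13] A. Singla, S. Tschiatschek, A. Krause. Actively learning hemimetrics with applications to eliciting user preferences. *ICML*, 2016.

# Appendix

## A Proofs and technical lemmas

### A.1 A helper lemma

For a design $T$, write $W_a=\sum_bT_{ab}$, so that $\sum_aW_a=2|T|$.

**Lemma A.1.** Let $T$ be $\infty$-feasible. For every comparison $(j,k)$ and pseudometric $d'$,
$$\|d'-d\|_T+(d'_{jk}-d'_{jj^*})_+\sqrt{\min(W_j,W_k)}\ \ge\ 1.$$
In particular, $\min(W_j,W_k)\ge\Delta_{jk}^{-2}$.

*Proof.* Let $\epsilon=d'_{jk}-d'_{jj^*}$. If $\epsilon\le0$, then $d'$ is an alternative and we are done. Otherwise let $\{a,b\}=\{j,k\}$ with $W_a\le W_b$. Replace the distances from $a$ by
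$$f(v)=\min\{d'_{av}+\epsilon,\ d'_{ab}-\epsilon+d'_{bv}\},\qquad v\ne a.$$
The function $f$ is nonnegative and 1-Lipschitz for $d'$. Since $d'_{ab}\ge\epsilon$, each choice of terms in the two minima gives $f(u)+f(v)\ge d'_{uv}$. The result $d''$ is therefore a pseudometric.

We have $d''_{jk}=d'_{jj^*}\le d''_{jj^*}$, so $d''\in\mathrm{Alt}(d)$. Also $|f(v)-d'_{av}|\le\epsilon$, so $\|d''-d'\|_T\le\epsilon\sqrt{W_a}$. The first claim follows from $\|d''-d\|_T\ge1$. For the second, take $d'=d$. ∎

### A.2 Proof of Theorem 4.1

**(a)** The method is $q$-wise because $\theta_s\ge\log(1/\delta)$. A 1-subGaussian variable $X$ satisfies $\mathbb Ee^{X^2/4}\le\sqrt2$. A union bound over sets of $q$ pairs gives, in phase $s$,
$$\mathbb P(\|\hat d-d\|_{T,q}\ge1)\le n^{2q}2^{q/2}e^{-\theta_s/4}\le\delta/(2s^2).$$
If $\Gamma$ is wrong, then $d$ is an alternative to it, so returning $\Gamma$ requires this event. Summing over $s$ bounds the error probability by $\delta$.

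Now let $2^s\ge17H$. Some design of cost at most $2^s$ separates $d$ from $\mathrm{Alt}(d)$ by $4$. By Lemma A.1, all gaps are then at least $4\cdot2^{-s/2}$. With probability at least $0.9$, every error in $\tilde d$ is at most $2^{-s/2}$. In that case $\Gamma$ is correct, and $\|\tilde d-d\|_T\le1$ whenever $|T|\le2^s$. Step 2 therefore finds a design, and any design it finds separates $d$ from $\mathrm{Alt}(d)$ by $2$.

Hence the phase fails to return with probability at most $0.1+\delta/2\le0.35$. It costs $O(2^s(\log(s/\delta)+n^2\log n))$ queries. Summing the resulting geometric series proves (a).

**(b)** Let $t=\frac14H\log(1/\delta)$. With probability at least $1-n^2t^2\delta^{1/(8q)}\to1$, every run of consecutive answers among the first $t$ for any pair satisfies
$$T_e(\hat d_e-d_e)^2\le\log(1/\delta)/(4q).$$
Suppose this holds and the method stops before $t$ queries. Every test has $\|\hat d-d\|_{T,q}\le\frac12\sqrt{\log(1/\delta)}$. So $d$ is never discarded, and the output is correct. Every $d'\in\mathrm{Alt}(d)$ is discarded, so $\|d'-d\|_{T,q}\ge\frac12\sqrt{\log(1/\delta)}$ for the final counts $T$. This forces $|T|\ge t$, a contradiction.

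**(c)** Let $T_e$ be the expected number of queries to $e$. Lemma 1 of [10] gives $\frac12\|d'-d\|_T^2\ge\log(1/(2.4\delta))$ for every instance $d'$ with a different answer.

Every alternative $d'$, say with $d'_{jk}\le d'_{jj^*}$, is a limit of such instances. To see this, add to $d'$ a small multiple of a metric with distinct values in $[1,2]$, the smallest being at $jk$. The inequality thus holds on all of $\mathrm{Alt}(d)$, which proves (c). ∎

### A.3 Proof of Theorem 4.2

Let $T$ be $\infty$-feasible. Since $H_q(cd)=c^{-2}H_q(d)$, we may rescale $d$ and $T$ so that $|T|=1$. We construct a $q$-feasible design $T^0+T^1$ of cost $O(\sqrt{n/q}\log^{3/2}n)$.

Put $\beta=\sqrt{nq/\log n}$. For each comparison define
$$\rho_{jk}=\min(W_j,W_k)^{-1/2},\qquad r_{jk}=d_{jj^*}+\rho_{jk}/2,\qquad P_{jk}=\{a:|d_{aj}-d_{ak}|>r_{jk}\}.$$
We drop the subscripts when the comparison is fixed.

**Step 1: comparisons with many pivots.** A random sample of $\lceil3(n/\beta)\log n\rceil$ points meets every $P_{jk}$ of size greater than $\beta$ with positive probability. Fix such a sample $Q$. Let $T^0$ be the sum of these weights:

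- $n^{-2}$ on every pair;
- $64W_j$ on $\{j,j^*\}$, for each $j$;
- $64W_b$ on $\{a,b\}$, for each $a\in Q$ and $b\ne a$.

Then $|T^0|=O(|Q|)$, which is within the budget.

Call an alternative $d'=d+x$ a *survivor* if $T^0_ex_e^2<1$ for all $e$. Only survivors remain to be excluded. Fix a survivor and a comparison with $d'_{jk}\le d'_{jj^*}$. All $|x_e|$ are less than $n$, so $\Delta_{jk}<2n$. Moreover,
$$d'_{jk}\le d'_{jj^*}<d_{jj^*}+\rho/8<r.$$
A point $a\in P\cap Q$ would give $d'_{jk}\ge|d'_{aj}-d'_{ak}|>r-\rho/4=d_{jj^*}+\rho/4$, which is impossible. Hence $|P|\le\beta$.

**Step 2: compressing a survivor.** Define
$$\alpha(a)=\max\{d_{aj},\min(d'_{aj},d_{ak}-r)\},\qquad\gamma(a)=\max\{d_{ak},\min(d'_{ak},d_{aj}-r)\}.$$
Then $\alpha(j)=\gamma(k)=0$. The excesses $\alpha(a)-d_{aj}$ and $\gamma(a)-d_{ak}$ vanish outside $P$. They lie in $[0,2n]$, because $|d_{aj}-d_{ak}|-r\le\Delta_{jk}$.

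Let $y_{ab}$ be the maximum of $0$ and the four numbers
$$|\alpha(a)-\alpha(b)|-d_{ab},\qquad|\gamma(a)-\gamma(b)|-d_{ab},$$
$$d_{ab}-\alpha(a)-r-\gamma(b),\qquad d_{ab}-\alpha(b)-r-\gamma(a).$$

*Claim 1: $y\le|x|$ entrywise.* Maxima and minima preserve Lipschitz bounds, so $|\alpha(a)-\alpha(b)|\le\max(d_{ab},d'_{ab})$. The same holds for $\gamma$.

For the third number, suppose first that $\alpha(a)\ge d_{ak}-r$. Then $\alpha(a)+r+\gamma(b)\ge d_{ak}+d_{bk}\ge d_{ab}$. The case $\gamma(b)\ge d_{bj}-r$ is symmetric. In the remaining case $\alpha(a)\ge d'_{aj}$ and $\gamma(b)\ge d'_{bk}$, so
$$\alpha(a)+r+\gamma(b)\ge d'_{aj}+d'_{jk}+d'_{kb}\ge d'_{ab}.$$
The fourth number is the third with $a$ and $b$ exchanged.

*Claim 2: $\|y\|_T\ge1/2$.* Let $\bar d$ be the shortest-path metric for the edge lengths $d+y$. Then $d\le\bar d\le d+y$. Both $\alpha$ and $\gamma$ are 1-Lipschitz for $\bar d$, so $\bar d_{aj}\ge\alpha(a)$ and $\bar d_{bk}\ge\gamma(b)$. Adding an edge $jk$ of length $r$ gives the metric
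$$d''_{ab}=\min\{\bar d_{ab},\ \bar d_{aj}+r+\bar d_{kb},\ \bar d_{bj}+r+\bar d_{ka}\}.$$
The definition of $y$ yields $|d''-d|\le y$. Also $d''_{jk}\le r$ and $d''_{jj^*}\ge\min(d_{jj^*},r)=d_{jj^*}$. Thus $d''_{jk}-d''_{jj^*}\le\rho/2$, and Lemma A.1 proves the claim.

**Step 3: a small family of obstructions.** Round the excesses down to multiples of $1/16$ and recompute $y$. This gives $y^\circ$ with $|y^\circ-y|\le1/8$. Let $\mathcal H$ be the set of powers of two in $[1/8,n]$. Let $z_e$ be the largest member of $\mathcal H$ that is at most $y^\circ_e-1/8$, or $0$ if there is none.

Since $y_e<n$, we have $z\le y\le2z+3/8$. As $|T|=1$, the two claims give
$$z\le|x|,\qquad\|z\|_T\ge1/16.$$
The vector $z$ is determined by $(j,k)$ and the rounded excesses on $P$. So the set $\mathcal Z$ of vectors arising from survivors has size at most $n^2(32n+1)^{2\beta}$. If $\mathcal Z$ is empty we are done.

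**Step 4: rounding the design.** Put $\Lambda=2^{11}(q+\log(3|\mathcal Z|))$. For each pair $e$ and each $h\in\mathcal H$, draw an independent Poisson variable $\xi_{e,h}$ of mean $\Lambda T_eh^2$. Set
$$T^1_e=\sum_{h\in\mathcal H}\frac{\xi_{e,h}}{qh^2}.$$
Then
$$\mathbb E|T^1|=\Lambda|\mathcal H|/q=O(\log n+\beta q^{-1}\log^2n),$$
which is within the budget.

For $z\in\mathcal Z$, the sum $\sum_{e:z_e>0}\xi_{e,z_e}$ is Poisson with mean $\mu\ge\Lambda/256\ge8q$. It is less than $q$ with probability at most $e^{-\mu/8}\le1/(3|\mathcal Z|)$. By a union bound and Markov's inequality, some outcome makes all these sums at least $q$ and has $|T^1|\le2\mathbb E|T^1|$.

Fix that outcome and a survivor. Since the $\xi$ are integers, some set $I$ of at most $q$ pairs has $\sum_{e\in I}\xi_{e,z_e}\ge q$. Therefore
$$\sum_{e\in I}T^1_ex_e^2\ge\sum_{e\in I}T^1_ez_e^2\ge1.$$
So $T^0+T^1$ is $q$-feasible. ∎

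### A.4 Proof of Proposition 4.3

Let $T$ be $\infty$-feasible. For each power of two $\rho\in[d_{\min}/8,d_{\max}]$, fix a maximal $\rho$-separated set, called the $\rho$-net. Say that $k$ *watches* $a\ne k$ in any of these cases:

1. $a=k^*$;
2. $d_{ak}\le2d_{aa^*}$;
3. for one of these $\rho$, the point $a$ is in the $\rho$-net and $d_{ak}\le17\rho$.

The points in case 2 with $d_{aa^*}\in[\rho,2\rho)$ are $\rho$-separated and lie within $4\rho$ of $k$. By packing at each scale, $k$ watches at most $\lambda^{O(1)}\log(2\Phi)$ points. Define $T'$ by adding weight $36W_k$ to $\{k,a\}$ whenever $k$ watches $a$. This design has the claimed cost.

Suppose a pseudometric $d'$ has $\|d'-d\|_{T',1}<1$, and fix a comparison with gap $\Delta=\Delta_{jk}$. By Lemma A.1, distances watched from $j$ or $k$ change by less than $\Delta/6$. If $\Delta\le d_{jj^*}$, then $k$ watches $j$, so $d'_{jk}>d'_{jj^*}$.

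Otherwise choose $\rho\in(\Delta/8,\Delta/4]$ and a point $a$ of the $\rho$-net within $\rho$ of $j$. Then $d_{ak}\le\rho+2\Delta\le17\rho$, and
$$d'_{jk}-d'_{jj^*}\ge d'_{ak}-d'_{aj}-d'_{jj^*}>\Delta-2\rho-\Delta/2\ge0.$$
So $d'$ is not an alternative, and $T'$ is 1-feasible. ∎

### A.5 Proof of Theorem 4.4

Since $H_q\ge H_\infty$, we may assume $n$ is large. Put $\mathcal E=e^{\sqrt{\log n\log\log n}}$ and
$$m=\big\lceil\sqrt{\log n/\log\log n}\,\big\rceil,\qquad L=2\lceil3000\log^2n\rceil,\qquad\ell=mL.$$
Each of $\ell$, $(L+1)^m$ and $n^{1/m}$ is at most $\mathcal E^{O(1)}$. Let $B$ be the largest integer with
$$(\ell+1)^2(L+1)^m\,qB^{2m}\le n.$$
If $B<2$, then $n/q\le\mathcal E^{O(1)}$ and the theorem is trivial. So assume $B\ge2$. Set $N=((L+1)B)^m$, $D=qB^m$ and $w=(\ell+1)D$. Then
$$(\ell+1)Nw\le n,\qquad B^{2m}\ge(n/q)\,\mathcal E^{-O(1)},\qquad B\le\mathcal E^{O(1)}.\tag{2}$$

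#### A.5.1 Routes and strands

The *base graph* has layers $0,\dots,\ell$, each a copy of the $N$-point grid $\{0,\dots,(L+1)B-1\}^m$. An edge from layer $i-1$ to layer $i$ increases coordinate $i\bmod m$ by some $s\in\{0,\dots,B-1\}$, and has weight $s^2$.

Let $R\ge1$ be the most common value of $\|u\|_2^2$ among nonzero $u\in\{0,\dots,B-1\}^m$. Take $x,u\in\{0,\dots,B-1\}^m$ with $\|u\|_2^2=R$. The *route* $(x,u)$ starts at $x$ in layer $0$ and always increases coordinate $c$ by $u_c$. Every route has weight $G=LR$, and the number $M$ of routes satisfies
$$B^{2m}/(2mB^2)\le M\le n.\tag{3}$$
Routes have three properties.

- **(R1)** A route is the unique lightest path between its ends. This follows from strict convexity of $s^2$ in each coordinate.
- **(R2)** Two vertices at least $m$ layers apart lie on at most one common route. Between them each coordinate is stepped a known, positive number of times, which determines $u$ and then $x$.
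- **(R3)** A vertex lies on at most $B^m$ routes, since it and $u$ determine $x$.

To form the *lifted graph*, replace each vertex in the inner layers $1,\dots,\ell-1$ by $w$ copies. Replace each edge between inner layers by an independent, uniformly random perfect matching between the copies. Replace each edge at layer $0$ or $\ell$ by $w$ edges, one for each copy of its inner end. Weights are unchanged. There are at most $\ell NBw$ edges.

Each route lifts to $w$ internally disjoint paths, which we call its *strands*. A set of strands is *admissible* if it has at most $q$ from each route. By (R3), at most $D$ of its strands pass over any base vertex.

In a sequence of strands, a strand has a *merge* at layer $i\in\{2,\dots,\ell-1\}$ if its vertex in layer $i$ lies on an earlier strand and its vertex in layer $i-1$ does not.

**Lemma A.2.** The matchings can be chosen so that every ordering of every admissible set of $s$ strands has at most $5s\log n$ merges.

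*Proof.* Name a strand by its route and its copy in layer 1. There are $Mw\le n^2$ names. Fix an admissible sequence of $s$ names, and expose the matchings edge by edge along these strands.

If the current vertex is on no earlier strand, its next matching edge has not been exposed. Its partner is uniform among at least $w-D$ copies, of which at most $D$ lie on earlier strands. Each step is therefore a merge with conditional probability at most $D/(w-D)=1/\ell$.

The number $Y$ of merges thus satisfies $\mathbb Ee^Y\le(1+2/\ell)^{s\ell}\le e^{2s}$. By Markov's inequality and a union bound, the lemma fails with probability at most $\sum_{s\ge1}n^{2s}e^{2s}n^{-5s}<1$. ∎

Fix such matchings. For $b=1,\dots,L/2$, let *block* $b$ consist of the layers $(2b-2)m+1,\dots,(2b-1)m$. By (R2), two distinct strands share vertices in at most one block.

**Lemma A.3.** In every admissible set $Z$, at least half of the strands have a *private* block, in which they meet no other strand of $Z$.

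*Proof.* Suppose not. Let $\nu(\sigma,b)<n^2$ be the number of other strands of $Z$ that meet $\sigma$ in block $b$. It is positive for more than $|Z|L/4$ pairs $(\sigma,b)$. These values fall into at most $4\log n$ dyadic ranges. So for some $\nu_0\ge1$, at least $|Z|L/(16\log n)$ pairs have $\nu(\sigma,b)\in[\nu_0,2\nu_0)$. Call those pairs *marked*.

Give the strands independent uniform times in $[0,1]$. Keep those with time at most $p=1/(4\nu_0)$, and order them by time. By Lemma A.2, the expected number of merges is at most $5p|Z|\log n$.

For a lower bound, condition on a strand $\sigma$ having time $\tau\in[p/2,p]$. A marked block of $\sigma$ is met by an earlier strand with probability
$$1-(1-\tau)^{\nu(\sigma,b)}\in[1/9,1/2].$$
These events are independent, because different blocks are met by disjoint sets of strands.

Pair off the marked blocks of $\sigma$ consecutively. In each pair, with probability at least $1/18$, the first block is not met and the second is. This forces a merge after the first block and by the end of the second. Different pairs give different merges. The expected total is therefore at least
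$$\frac p2\cdot\frac1{18}\cdot\frac{|Z|}2\Big(\frac L{16\log n}-1\Big)>5p|Z|\log n,$$
a contradiction. ∎

#### A.5.2 The metric

Add an isolated point $o$ to layer $\ell$. Then add isolated points to layer 1 until there are $n$ points, which (2) allows. Fix $0<\Delta\le1/n$. For $a$ in an earlier layer than $b$, define $g(a,b)$ by the first rule that applies:

1. If $b=o$, it is $G+\Delta$ for $a$ in layer $0$, and $G+1$ otherwise.
2. If $a$ is in layer $0$, $b$ is in layer $\ell$, and they are not the ends of a route, it is $0$.
3. Otherwise it is the minimum of $G+1$ and the directed distance from $a$ to $b$ in the lifted graph.

For $a,b,c$ in strictly increasing layers,
$$g(a,c)\le g(a,b)+g(b,c).\tag{4}$$
If $c=o$, this holds because $g(b,o)=G+1$. Otherwise both terms on the right come from rule 3, which is subadditive, and rule 2 can only lower the left side.

Put $S=10(n^2+G+1)$. Place layer $i<\ell$ at position $2Si$ on a line, and place layer $\ell$ at position $-2S$. For any $g'$ with values in $[0,G+1]$ that satisfies (4), define $d[g']$ as follows.

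- For $a$ in an earlier layer than $b$, start from the distance between their positions. Subtract $g'(a,b)$ if $b$ is in layer $\ell$, and add it otherwise.
- Within layer $0$, all distances are $3S$.
- Within each other layer, the distances are fixed distinct integers in $[S,S+n^2]$.

This is a metric. For a triple in three different layers, only the longest side can violate the triangle inequality. That inequality is exactly (4), whether or not layer $\ell$ is involved. For a triple with exactly two points in one layer, their distance is in $[S,3S]$, while the other two sides are at least $1.9S$ and differ by at most $S/10$. Triples within one layer are immediate.

Our instance is $d=d[g]$. Points outside layer $0$ have their nearest neighbors in their own layers. Each point $j$ of layer $0$ has nearest neighbor $o$, at distance $2S-G-\Delta$. The comparison $(j,k)$ has gap $\Delta$ if a route runs from $j$ to $k$. Every other gap is at least $1$.

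#### A.5.3 The cost with pooling

**Lemma A.4.** $H_\infty(d)\le5\ell^2NB\Delta^{-2}$.

*Proof.* Let $T$ be the sum of weight $2$ on every pair, $2\ell/(w\Delta^2)$ on every lifted edge, and $2/\Delta^2$ on each $\{j,o\}$ with $j$ in layer $0$. Since $n^2\le\Delta^{-2}$, the cost is as claimed. The first weights exclude any alternative that violates a comparison of gap at least $1$.

For a route from $j$ to $k$, average (1) over its strands $(a_0,\dots,a_\ell)$ and define the linear form
$$f(d')=\frac1w\sum_{\text{strands}}\Big(d'_{a_{\ell-1}k}-\sum_{i=1}^{\ell-1}d'_{a_{i-1}a_i}\Big)-d'_{jo}.$$
Every pseudometric satisfies $f(d')\le d'_{jk}-d'_{jo}$. At $d$, each bracket equals $2S-G$, so $f(d)=\Delta$.

The coefficients $f_e$ are $\pm1/w$ on $w\ell$ lifted edges and $-1$ on $\{j,o\}$. Hence
$$\sum_ef_e^2/T_e\le\Delta^2.\tag{5}$$
If $d'_{jk}\le d'_{jo}$, Cauchy–Schwarz gives $\Delta\le f(d)-f(d')\le\Delta\|d-d'\|_T$. ∎

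#### A.5.4 The cost with $q$-wise tests

Let $\sigma$ be a strand from $j$ to $k$, and let $0\le i<\ell$. Let $I(\sigma,i)$ consist of the pairs of vertices of $\sigma$, other than $\{j,k\}$, with one vertex in a layer at most $i$ and the other in a later layer. A *cut* of a route chooses $i_\sigma$ for each of its $w$ strands and forms
$$I=\{\{j,k\}\}\cup\bigcup_\sigma I(\sigma,i_\sigma).$$

**Lemma A.5.** For every cut $I$, there is $d'\in\mathrm{Alt}(d)$ with $|d'-d|=\Delta\mathbf 1_I$.

*Proof.* Put $g'=g+\Delta\mathbf 1_I$. On $I$, the function $g$ is the directed distance and is at most $G$, so $g'\le G+1$.

We check (4) for $g'$. Only the case $\{a,c\}\in I$ needs attention, and then all three values of $g$ are integers. If (4) is strict for $g$, it still holds after adding $\Delta\le1$ on the left.

If it is an equality, then $b$ lies on a lightest path from $a$ to $c$. Splicing that path into a strand through $a$ and $c$ gives a path of weight $G$ from $j$ to $k$. By (R1), this is a strand $\sigma$ of the same route. An inner vertex lies on at most one strand of that route, so $a$ and $c$ are on opposite sides of $i_\sigma$. Thus one of $\{a,b\}$ and $\{b,c\}$ is also in $I$, and (4) holds.

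So $d'=d[g']$ is a metric, and $d'_{jk}=2S-G-\Delta=d'_{jo}$. ∎

**Lemma A.6.** Suppose that on every cut, some set of at most $q$ entries of $T$ sums to at least $\Delta^{-2}$. Then $|T|\ge M\Delta^{-2}/(5\log n)$.

*Proof.* Let $\mu(\sigma)=\min_i\sum_{e\in I(\sigma,i)}T_e$. From each route select the $q$ strands with the largest $\mu$. They form an admissible set $Z$.

Cut every strand where its minimum is attained. Any $q$ pairs in the resulting cut of a route come from $\{j,k\}$ and at most $q$ strands. Different routes have different pairs of ends. Summing the hypothesis over routes therefore gives
$$M\Delta^{-2}\le|T|+\sum_{\sigma\in Z}\mu(\sigma).$$

Remove from $Z$ all strands that have a private block, and repeat on the remainder. By Lemma A.3, nothing is left after $4\log n$ passes.

Consider a strand $\sigma$ removed in some pass, and let $i$ be the first layer of a private block of $\sigma$. A pair in $I(\sigma,i)$ either has an end in that block or spans more than $m$ layers. In the first case it lies on no other strand present in this pass. In the second case it determines the route by (R2), and an inner end of the pair then determines $\sigma$.

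So the sets $I(\sigma,i)$ from one pass are disjoint, and each pass contributes at most $|T|$ to the sum. Hence $M\Delta^{-2}\le(1+4\log n)|T|$. ∎

By Lemma A.5, every $q$-feasible design satisfies the hypothesis of Lemma A.6. Together with Lemma A.4, (2) and (3), this gives
$$\frac{H_q(d)}{H_\infty(d)}\ge\frac{M}{25\,\ell^2NB\log n}\ge\frac{B^m}{50\,m\ell^2B^3(L+1)^m\log n}\ge\sqrt{n/q}\;\mathcal E^{-O(1)}.$$
This proves Theorem 4.4. ∎

### A.6 Proof of Corollary 4.5

Use the metric above with $q=1$. Then $M=n^{1-o(1)}$ and $\ell^2NB=n^{1/2+o(1)}$.

**(a)** Draw in advance an infinite sequence of answers for each pair, with running means $\hat d_e(t)$. With probability at least $1-\delta/2\ge3/4$, every interval contains its true distance.

Call $e$ *lucky* if $|\hat d_e(t)-d_e|\ge0.9\,C(t)$ for some $t$. The expected number of lucky pairs is at most
$$n^2\sum_{t\ge1}\big(\delta/(4n^2t^2)\big)^{0.81}=O(n^{0.38}).$$
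So with probability at least $1/2$, all intervals are valid and at most $\sqrt n$ pairs are lucky. Assume this event.

When the method stops, let $F$ be the set of pairs $e$ for which some interval formed so far fails to contain $[d_e-\Delta,d_e+\Delta]$. The set $F$ meets every cut, since otherwise the alternative of Lemma A.5 would lie in all the intervals. Lemma A.6, applied to $\Delta^{-2}\mathbf 1_F$, gives $|F|\ge M/(5\log n)$.

A pair in $F$ that is not lucky has reached a count $t$ with $0.1\,C(t)<\Delta$. This requires $t\ge\log(4n^2/\delta)/(50\Delta^2)$. Summing over these pairs proves (a).

**(b)** First use $O(n^2\log(n/\delta))$ queries to estimate all distances to within $1/10$, with failure probability $\delta/3$. Look for a relabeled copy of $d$ within $1/10$ of the estimates.

If there is one, take its design $T$ from Lemma A.4 and draw $\lceil8T_e\log(6n^2/\delta)\rceil$ fresh samples of each pair. By (5), the plug-in estimates of all the forms $f$ have error less than $\Delta/2$, except with probability $\delta/3$. Return the graph of the copy if all these estimates are at least $\Delta/2$. In every other case, run any $(\delta/3)$-correct algorithm.

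Suppose both sets of estimates are accurate and the graph of the copy is returned. The true metric is within $1/5$ of the copy, which settles all comparisons of gap at least $1$. Each form $f$ is positive at the true metric, which settles the rest. So the algorithm is $\delta$-correct on all metrics.

Finally, suppose the true metric is a relabeling of $d$ and the estimates are accurate. Then a copy is found, and it rounds to the same integer matrix as the true metric. That matrix identifies layer $0$ as the points with no other point within $1.5S$. It identifies $o$ as the only point at distance $2S-G$ from all of layer $0$. The only nonintegral distances join these points to $o$, so the copy equals the true metric.

All forms therefore equal $\Delta$, and the test passes. The total number of queries is $O((n^2+|T|)\log(n/\delta))=n^{1/2+o(1)}\Delta^{-2}\log(n/\delta)$. ∎
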